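# A Short Proof of the Supermodular Reformulation for Controlled Islanding and Reconnection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network can be protected from a fault by splitting it into islands and later rejoining some of the stable ones. Cheng and Clark encode both decisions as a basis of a graphic matroid. Their main theorem states that the cost and the two stability penalties of their model extend from the bases to nonincreasing supermodular functions on all edge sets. This paper proves that theorem with one formula: assign to each edge set the total value of the bases containing it. The argument uses only that the values are nonnegative and that no basis contains another. Since the sum may have exponentially many terms, we also give a second extension which, given an upper bound on the objective, can be evaluated with at most one evaluation of the objective. With the least such upper bound, the second extension yields a local-search bound for fixed sample sets that is no weaker than the original one. Both of these bounds turn out to be satisfied by every basis.

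## I. Introduction

Controlled islanding contains a disturbance by removing edges of a network until the affected nodes are separated from the rest. Once the stable islands have settled, some of the edges between them can be restored. The two decisions interact, because the first determines which edges are available to the second.

Cheng and Clark [1] represent both decisions by one spanning tree of an augmented graph. They minimize a reconfiguration cost plus two Lyapunov-based penalties over these trees. Their main result [1, Theorem 1] is that each of the three terms has a nonincreasing supermodular extension to all edge sets.

The proof in [1, Appendix B] expresses connectivity indicators through matroid rank functions and constructs extensions of the indicators and their complements. It then develops rules for products and for coefficients of either sign. After five lemmas, the three terms are expanded and treated separately.

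We show that none of this structure is needed. The paper contributes the following.

- We prove the theorem as stated in [1], under the same assumptions. One formula handles all three terms, and one identity gives both monotonicity and supermodularity. No lemma of [1] and no result about submodular functions is used.
- We give a second extension that is inexpensive to evaluate once an upper bound on the objective is known, and we provide such a bound.
- We compare the local-search bounds obtained from this second extension and from the extension in [1], for fixed sample sets.

Section II discusses earlier work. Sections III and IV recall the model and the objective. Section V-A contains the whole proof of the theorem, and Section V-B contains the two supplementary results. Section VI concludes.

## II. Related Work

Supermodular formulations of islanding with stability requirements appear in [2], [3], and [1] adds the reconnection stage. The model, the matroid encoding, and the statement of Theorem 1 below are due to [1]. We know of no other published proof of that theorem.

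Extension of partially defined set functions has been studied in its own right. The closest result is due to Bhaskar and Kumar [4, Theorem 7], who show that arbitrary values on an antichain extend to a submodular function. Their treatment rests on certificates of non-extendibility obtained from Farkas' lemma, and their statement does not include monotonicity.

Iyer and Bilmes [5, Lemmas 3.1 and 5.1] make an arbitrary set function submodular by adding a large multiple of a strictly submodular function, and they obtain monotonicity by a modular correction. Because all bases have the same size, these devices can also be adapted to prove Theorem 1. That route takes two successive corrections, each with a sufficiently large constant. Our Proposition 1 is an explicit variant of this idea. The proof in Section V-A needs no duality, correction term, or choice of constants.

The formula used in that proof is classical. A sum of nonnegative weights over supersets is, up to normalization, a commonality function in the sense of Shafer [6]. It is also a constant minus a coverage function, written in the coordinates used by Chakrabarty and Huang [7, Theorem 1.1], so its supermodularity is well known. Bhaskar and Kumar [8] use the same coordinates to study extension to coverage functions. Our contribution is to take the objective values themselves as the weights and to observe that this proves the theorem of [1].

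## III. Preliminaries

This section fixes the network model and the terminology for set functions. We write $\{a\}_+\triangleq\max\{a,0\}$.

### A. System Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N$ nodes and $M$ edges, and let $\mathcal N_i$ be the set of neighbors of node $i$. The state $x_i\in\mathbb R^{p_i}$ evolves according to

$$
\dot x_i=f_i(x_i)+\sum_{j\in\mathcal N_i}f_{ij}(x_i,x_j),
$$

with $f_i$ and $f_{ij}$ locally Lipschitz. Removing an edge deletes its coupling terms, and reconnecting it restores them.

Each node has a positive definite, radially unbounded function $W_i(x_i)$. Each edge has a positive semidefinite function $W_{ij}(x_i,x_j)=W_{ji}(x_j,x_i)$. These functions are continuously differentiable, and $W(x)$ denotes their sum over all nodes and edges. In particular, the sublevel sets of $W$ are compact.

### B. Supermodular Functions and Matroids

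Let $X$ be finite. For $h:2^X\to\mathbb R$, the *decrement* of $h$ at $S\subseteq X$ along $e\in X\setminus S$ is

$$
\Delta_eh(S)\triangleq h(S)-h(S\cup\{e\}).
$$

The function $h$ is *nonincreasing* if all its decrements are nonnegative. It is *supermodular* if $\Delta_eh(S)\ge\Delta_eh(T)$ whenever $S\subseteq T$ and $e\notin T$.

The bases of a matroid are its maximal independent sets, so no basis contains another. For the graphic matroid of a connected multigraph, the bases are the spanning trees.

## IV. Problem Formulation

This section restates the feasible set and the objective of [1].

### A. Islanding and Reconnection Decisions

Form the augmented graph $\overline{\mathcal G}=(\overline{\mathcal V},\overline{\mathcal E})$ as follows. Replace each edge $(i,j)$ by a path $i,n_i^{ij},n_j^{ij},j$. Add two vertices $s_0$ and $d_0$, join each of them to every node of $\mathcal V$, and add the edge $e_0=(s_0,d_0)$.

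Let $\mathcal M_c$ be the graphic matroid of the multigraph obtained by contracting $e_0$ and then reattaching $e_0$ as a pendant edge. Its family of bases $\mathcal B\triangleq\mathcal B(\mathcal M_c)$ consists of the spanning trees of $\overline{\mathcal G}$ that contain $e_0$. Each basis has

$$
R\triangleq N+2M+1
$$

edges.

Fix $A\in\mathcal B$ and delete $s_0$ and $d_0$ from this tree. Each remaining component was attached to $\{s_0,d_0\}$ by at least one edge, since $A$ is connected. It was attached by at most one, since $A$ is acyclic and contains $e_0$. The intersections $\mathcal V_1,\dots,\mathcal V_m$ of these components with $\mathcal V$ are the *islands*. An island is labeled stable if its attaching edge ends at $s_0$, and unstable otherwise. Thus $A$ determines:

- the index set $\mathcal S$ of the islands labeled stable, and the set $Z$ of nodes in the other islands;
- the set $\mathcal E^{\rm cut}$ of edges of $\mathcal G$ that join distinct islands;
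- the set $\mathcal E^{\rm rec}\subseteq\mathcal E^{\rm cut}$ of cut edges $(i,j)$ with $i,j\notin Z$ and $(n_i^{ij},n_j^{ij})\notin A$.

We write $\mathcal N_i^{\rm rec}$ for the set of neighbors of $i$ along $\mathcal E^{\rm rec}$.

### B. Optimization Formulation

Given $c_i,c_{ij}\ge0$ and $0<\alpha_1<\alpha_0$, the reconfiguration cost is

$$
F_1(A)\triangleq\sum_{i\in Z}c_i+\alpha_0\sum_{(i,j)\in\mathcal E^{\rm cut}}c_{ij}-\alpha_1\sum_{(i,j)\in\mathcal E^{\rm rec}}c_{ij}.
$$

Let $W^r$ be the sum of the functions $W_i$ and $W_{ij}$ over the nodes and internal edges of island $r$. For $i\in\mathcal V_r$, put

$$
g_i\triangleq f_i+\sum_{j\in\mathcal N_i\cap\mathcal V_r}f_{ij},
\qquad
u_i\triangleq\sum_{j\in\mathcal N_i^{\rm rec}}f_{ij}.
$$

Given $k_1\ge k_2>0$, the Lyapunov conditions for the two stages are $\Phi_r\le0$ and $\Psi_r\le0$, where

$$
\begin{aligned}
\Phi_r&\triangleq\sum_{i\in\mathcal V_r}\frac{\partial W^r}{\partial x_i}g_i+k_1W^r,\\
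\Psi_r&\triangleq\sum_{i\in\mathcal V_r}\Bigg[\frac{\partial W^r}{\partial x_i}u_i+\sum_{j\in\mathcal N_i^{\rm rec}}\Big(\frac{\partial W_{ij}}{\partial x_i}(g_i+u_i)+\frac{k_2}{2}W_{ij}\Big)\Bigg]-(k_1-k_2)W^r.
\end{aligned}
$$

For two fixed sublevel sets $\widehat\Omega\subseteq\Omega$ of $W$, the stability penalties are

$$
F_2(A)\triangleq\int_\Omega\sum_{r\in\mathcal S}\{\Phi_r\}_+\,dx,
\qquad
F_3(A)\triangleq\int_{\widehat\Omega}\sum_{r\in\mathcal S}\{\Psi_r\}_+\,dx.
\tag{1}
$$

The problem is to minimize $F\triangleq F_1+\alpha_2F_2+\alpha_3F_3$ over $\mathcal B$, where $\alpha_2,\alpha_3>0$. The *sampled objective* $\widehat F$ is obtained by replacing the integrals in (1) with averages over fixed nonempty finite subsets of $\Omega$ and $\widehat\Omega$.

The proof of the theorem uses only the following consequence of these definitions:

$$
0\le F_\ell(A)<\infty\qquad(A\in\mathcal B,\ \ell=1,2,3).
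\tag{2}
$$

For $F_1$, this holds because $\mathcal E^{\rm rec}\subseteq\mathcal E^{\rm cut}$ and $\alpha_1<\alpha_0$. The other two terms are integrals of continuous nonnegative functions over compact sets.

## V. Supermodular Reformulation

We first prove the theorem and then turn to evaluation cost and local search.

### A. Extension from the Bases

**Theorem 1** (Cheng and Clark [1, Theorem 1]). *For each $\ell\in\{1,2,3\}$, there is a nonincreasing supermodular function $\overline F_\ell:2^{\overline{\mathcal E}}\to\mathbb R$ that agrees with $F_\ell$ on $\mathcal B(\mathcal M_c)$. The function $\overline F\triangleq\overline F_1+\alpha_2\overline F_2+\alpha_3\overline F_3$ is then nonincreasing and supermodular, and it agrees with $F$ on $\mathcal B(\mathcal M_c)$.*

*Proof.* For $S\subseteq\overline{\mathcal E}$, define

$$
\overline F_\ell(S)\triangleq\sum_{B\in\mathcal B:\ S\subseteq B}F_\ell(B),
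\tag{3}
$$

where an empty sum is zero. The only basis containing a basis $A$ is $A$ itself, so $\overline F_\ell(A)=F_\ell(A)$.

Adding an edge $e$ to $S$ removes from (3) exactly the bases that omit $e$. Hence

$$
\Delta_e\overline F_\ell(S)=\sum_{B\in\mathcal B:\ S\subseteq B,\ e\notin B}F_\ell(B).
\tag{4}
$$

By (2), every term of (4) is nonnegative, so $\overline F_\ell$ is nonincreasing. Enlarging $S$ can only remove terms from (4), so $\overline F_\ell$ is supermodular.

Finally, $\overline F$ is given by (3) with $F\ge0$ in place of $F_\ell$, so the same argument applies to it. ∎

**Remark 1.** The proof applies to every nonnegative function on any family of subsets of a finite set in which no member contains another. In particular, it applies to $\widehat F$. A function that takes negative values is handled by subtracting its minimum, extending, and adding the minimum back. Hence any real-valued cost or stability penalty on $\mathcal B$ has a nonincreasing supermodular extension.

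### B. Optimization Analysis

The algorithm of [1] evaluates its objective only on bases, so it is unaffected by the choice of extension. Away from the bases, the sum (3) may have exponentially many terms. If values on other sets are wanted, the following extension can be used.

**Proposition 1.** *Let $h:\mathcal B\to[0,C]$. Then*

$$
h^C(S)\triangleq
\begin{cases}
h(S),&S\in\mathcal B,\\
2C\,\{R-|S|\}_+,&S\notin\mathcal B
\end{cases}
$$

*is a nonnegative, nonincreasing, supermodular extension of $h$ to $2^{\overline{\mathcal E}}$, and $h^C(\emptyset)=2RC$.*

*Proof.* All bases have size $R$, and $h^C$ takes values in $[0,C]$ on sets of that size. For $e\notin S$, the decrement $\Delta_eh^C(S)$ therefore

- equals $2C$ if $|S|\le R-2$;
- lies in $[C,2C]$ if $|S|=R-1$;
- lies in $[0,C]$ if $|S|=R$;
- equals $0$ if $|S|\ge R+1$.

The decrements are thus nonnegative and cannot increase when $|S|$ increases. The remaining assertions are immediate from the definition. ∎

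Evaluating $h^C$ takes one spanning-tree test and at most one evaluation of $h$. For the objectives of Section IV, a valid $C$ can be written down directly. We have $F_1\le\sum_{i\in\mathcal V}c_i+\alpha_0\sum_{(i,j)\in\mathcal E}c_{ij}$, and each integrand in (1) is at most

$$
U(x)\triangleq k_1W(x)+\sum_{i\in\mathcal V}\Big(\Big\|\frac{\partial W_i}{\partial x_i}\Big\|+\sum_{j\in\mathcal N_i}\Big\|\frac{\partial W_{ij}}{\partial x_i}\Big\|\Big)\Big(\|f_i\|+\sum_{j\in\mathcal N_i}\|f_{ij}\|\Big).
$$

To see this, expand the functions $\Phi_r$, or the functions $\Psi_r$. Each product of a gradient and a vector field at node $i$ occurs at most once and is bounded by the Cauchy–Schwarz inequality. The remaining nonnegative terms total at most $k_1W$. Integrating $U$, or averaging it over the samples, gives bounds that do not depend on $A$.

We next consider the local-search guarantee [1, Theorem 2], which applies the bound of Fisher, Nemhauser, and Wolsey [9]. Let $\widetilde F$ be a nonincreasing supermodular extension of $\widehat F$, and let $A^*$ minimize $\widehat F$ over $\mathcal B$. For a basis $A$ that no single-edge exchange improves, the guarantee can be rearranged as

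$$
\widehat F(A)\le\tfrac12\big(\widetilde F(\emptyset)+\widehat F(A^*)\big).
\tag{5}
$$

The extension enters only through $\widetilde F(\emptyset)$, and a smaller value gives a stronger bound.

**Proposition 2.** *Fix the sample sets and let $C^*\triangleq\max_{B\in\mathcal B}\widehat F(B)$. Let $\widetilde F_{\rm CC}$ be the extension of $\widehat F$ given by the construction of [1, Appendix B], with sample averages in place of integrals. Then*

$$
\widetilde F_{\rm CC}(\emptyset)\ \ge\ (3R-1)C^*\ \ge\ 2RC^*\ =\ \widehat F^{\,C^*}(\emptyset).
$$

*Hence (5) is at least as strong for $\widehat F^{\,C^*}$ as for $\widetilde F_{\rm CC}$. For either of these two extensions, (5) holds for every $A\in\mathcal B$.*

*Proof.* The first inequality is proved in the Appendix. The second holds because $R\ge1$. For either extension, the right side of (5) is then at least $RC^*\ge C^*\ge\widehat F(A)$. ∎

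Proposition 2 concerns the bound (5) for these two extensions only. It makes no claim about how well local search actually performs.

## VI. Conclusion

The supermodular reformulation of controlled islanding and reconnection follows by summing the objective over the bases that contain a given set. The argument does not depend on the dynamics or on the form of the Lyapunov conditions, so other real-valued stability penalties need no new extension theorem. For the same reason, the existence of an extension places no restriction on the objective. An informative guarantee of the form (5) would require an extension with a much smaller value at the empty set than the two compared in Proposition 2. Whether such an extension exists for useful classes of networks is a question for future work.

## References

[1] S. Cheng and A. Clark, "Controlled islanding and reconnection with stability guarantees via submodular optimization," arXiv:2609.12335, 2026.

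[2] S. Cheng, L. Niu, A. Clark, and R. Poovendran, "A submodular energy function approach to controlled islanding with provable stability," in *Proc. IEEE Conference on Decision and Control*, 2023.

[3] L. Niu, D. Sahabandu, A. Clark, and R. Poovendran, "A hybrid submodular optimization approach to controlled islanding with post-disturbance stability guarantees," arXiv:2302.10308, 2023.

[4] U. Bhaskar and G. Kumar, "Partial function extension with applications to learning and property testing," arXiv:1812.05821, 2018.

[5] R. Iyer and J. Bilmes, "Algorithms for approximate minimization of the difference between submodular functions, with applications," arXiv:1207.0560; shorter version in *Proc. Uncertainty in Artificial Intelligence*, 2012.

[6] G. Shafer, *A Mathematical Theory of Evidence*. Princeton University Press, 1976.

[7] D. Chakrabarty and Z. Huang, "Testing coverage functions," arXiv:1205.1587, 2012.

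[8] U. Bhaskar and G. Kumar, "The complexity of partial function extension for coverage functions," arXiv:1907.07230, 2019.

[9] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions—II," *Mathematical Programming Study*, vol. 8, pp. 73–87, 1978.

## Appendix: Proof of the First Inequality in Proposition 2

This appendix examines the construction of [1, Appendix B], in the notation used there. Neither Theorem 1 nor Proposition 1 depends on it.

That construction combines auxiliary functions that are $\{0,1\}$-valued on $\mathcal B$ through the operation

$$
\Gamma(h_1,\dots,h_q)=\Big\{1+\sum_{p=1}^q(h_p-1)\Big\}_+.
$$

Substitute the empty set into the definitions of these functions. Since $|\overline{\mathcal V}|=R+1$ and a single edge has rank one, we obtain the following values, all at least $1$.

| Function | Value at $\emptyset$ |
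|---|---|
| $\overline\chi_v^s$, $\overline\chi_v^d$, $\widetilde\phi_{ij}$ | $R$ |
| $\overline\chi_{vv}$ | $2R$ |
| $\overline\chi_{vi}$ with $i\ne v$ | $3R-1$ |
| $\widetilde\chi_v^s$ | $R+1$ |
| $\overline\phi_{ij}$ | $1$ |

In [1], the extension of $F_1$ and the pointwise extensions $\overline\Phi_v(x,\cdot)$ and $\overline\Psi_v(x,\cdot)$ are finite sums of terms $t$ of two types. Fix $A\in\mathcal B$. We show that every such term satisfies

$$
t(\emptyset)\ge(3R-1)\,t(A).
\tag{6}
$$

*Type 1:* $t=a\,\Gamma(h_1,\dots,h_q)$ with $a\ge0$. All the arguments appear in the table. One has the form $\overline\chi_{vi}$, and another has the form $\overline\chi_v^s$, $\overline\chi_v^d$, or $\overline\chi_{v'j}$. These two have values at least $2R$ and $R$, respectively, at $\emptyset$. Thus $t(\emptyset)\ge(3R-1)a$, while $t(A)\le a$.

*Type 2:* $t=a(1-\widetilde h)$ with $a<0$. Here $\widetilde h$ is $\{0,1\}$-valued on $\mathcal B$ and is a sum of $\Gamma$-expressions, the first of which is $\Gamma(\widetilde\chi_v^s)$. Thus $\widetilde h(\emptyset)\ge R+1$, and so $t(\emptyset)\ge0\ge t(A)$.

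Inequality (6) is preserved by sums, nonnegative multiples, and positive parts. The function $\widetilde F_{\rm CC}$ is built from the terms above by these operations. Therefore

$$
\widetilde F_{\rm CC}(\emptyset)\ge(3R-1)\,\widetilde F_{\rm CC}(A)=(3R-1)\,\widehat F(A).
$$

Maximizing over $A\in\mathcal B$ completes the proof. ∎
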